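\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\hat{\mathbf{y}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\nb}[1]{|#1|_{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[2]{\Big\|#1\Big\|_{\mathbf{L}^{#2}}}
\allowdisplaybreaks

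\begin{document}
\title{Sharp and uniform-in-time central limit theorems for multilayer
neural networks with mean field training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilayer network of width $N$, trained by gradient descent in the mean field
scaling, deviates from its infinite-width limit by a random error of order
$N^{-1/2}$. Pham and Nguyen proved a central limit theorem for this error on
bounded time intervals, with rate $N^{-1/8+o(1)}$. We obtain the optimal rate
$N^{-1/2}$ under the same assumptions.

We then remove the restriction to bounded times. Suppose that the mean field limit
approaches a global optimum with a residual that is integrable in time (against an
extra factor $\sqrt{\log t}$ if the initial weights are unbounded). At any depth,
and with no spectral gap, the largest output error over the whole of training is
$O(N^{-1/2})$, and the central limit theorem holds uniformly on $[0,\infty)$. The
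limiting variance vanishes at an explicit rate, and the large-width and long-time
limits commute. For the squared loss, the fully trained network therefore has
excess risk $o(1/N)$. With finitely many data and an invertible limiting kernel,
the rate $N^{-1/2}$ in the central limit theorem is itself uniform in time.
\end{abstract}

\section{Introduction}

In the mean field (MF) scaling, gradient descent (GD) on a wide neural network
follows a deterministic nonlinear evolution. This was understood first for one
hidden layer \cite{MMN,CB,RV} and later for arbitrary depth \cite{NP}. The error
made at width $N$ is described by central limit theorems (CLTs), most of which
concern shallow networks \cite{SS,CRBV,DGMN,DL}. For multilayer networks, Pham and
Nguyen \cite{PN} identified the Gaussian limit of the output fluctuation. They
proved convergence of moments at rate $N^{-1/8+o(1)}$ on each bounded time interval
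\cite[Theorem 6]{PN}.

Less is known about the end of training. Let $\rho(t)$ be the norm of the MF
residual, which for the squared loss is a multiple of the square root of the excess
risk. For shallow networks and finitely many data, the time average of the limiting
variance tends to zero if $\int t\rho\,dt<\infty$ \cite[Theorem 3.5]{CRBV}. At any
depth, the limiting variance tends to zero if $\int t^{2+\delta}\rho\,dt<\infty$
\cite[Theorem 10]{PN}. Both results send $N\to\infty$ first, so they do not describe
a given network trained to convergence. The opposite order of limits and weaker
decay conditions are both left open in \cite{CRBV}.

The closest recent work is that of Glasgow and Bruna \cite{GB}, for shallow networks
with squared loss and bounded initialization. Up to logarithms, they bound the
squared output error uniformly in time by $N^{-1/3}$ if $\int\rho\,dt<\infty$, and
by $N^{-1}$ if $\int t^{2}\rho\,dt<\infty$. In the other direction, Wang and Yang
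\cite[Theorem 2]{WY} construct, for each $\delta\in(0,1)$, a shallow network with
fixed output weights and $\rho\asymp t^{-1+\delta}$ whose uniform error decays only
as a power of $\log N$.

\paragraph*{Contributions.}
All of our results hold at any depth and allow nonconvex losses.

In Section \ref{sec:finite} we show that the rescaled output fluctuation is a
normalized sum of i.i.d.\ functions, up to an error $O(N^{-1/2})$ in every moment.
This improves the rate in the CLT of \cite{PN} to $N^{-1/2}$, which is optimal
\textbf{(Theorem \ref{thm:lin} and Corollary \ref{cor:clt})}.

In Section \ref{sec:long} we assume that $\int\rho\,dt<\infty$ for bounded
initializations, or that $\int\rho\sqrt{\log(e+t)}\,dt<\infty$ for sub-Gaussian
ones. This suffices for the limiting variance to vanish, with a rate
\textbf{(Theorem \ref{thm:var})}. Our main result is a CLT that is uniform over all
$t\ge0$ \textbf{(Theorem \ref{thm:main})}. It includes the bound $K/N$ on the
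largest squared error, under the decay condition for which \cite{GB} obtains
$N^{-1/3}$. We know of no earlier uniform-in-time CLT for noiseless MF training
without a spectral gap, even with one hidden layer. When there is a gap, the optimal
rate holds for all times and at all test inputs \textbf{(Theorem \ref{thm:erm})}.

\paragraph*{Limitations and potential extensions.}
As in \cite{CRBV,PN,GB}, decay of the MF residual is a hypothesis. We treat
continuous time, bounded inputs and bounded smooth hidden activations. Unlike
\cite{GB}, we do not track the input dimension or the effect of discretizing time
and data. We do not claim that the rate in Theorem \ref{thm:main}(b) is optimal, nor
that the factor $\sqrt{\log t}$ is necessary.

\paragraph*{Notations.}
Constants $K$ may vary between occurrences and never depend on $N$. Subscripts
indicate further dependencies. Expectations over inputs, over neurons and over the
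random initialization are $\E_X$, $\E_C$ and $\bE$, and $\|\cdot\|_{\mathbf L^p}$ is
the $L^p$ norm under $\bE$. For a function of the input, $\|f\|^2=\E_X[f(X)^2]$. A
dot denotes a time derivative.

\section{Background on the MF limit and assumptions}

\paragraph*{Neuronal ensembles.}
We use the framework of \cite{NP}. Fix a depth $L\ge2$, a ball
$\mathbb X\subset\mathbb R^d$ and data $(X,Y)\sim\cP$ with $X\in\mathbb X$. An
ensemble consists of probability spaces $(\Omega_i,P_i)$, $0\le i\le L$, where
$\Omega_0$ and $\Omega_L$ are single points. Weights are elements $w=(w_i)$ of the
Hilbert space $\cH=\bigoplus_{i=1}^LL^2(P_{i-1}\times P_i)$, with $w_1$ valued in
$\mathbb R^d$. Let $C_i\sim P_i$. Starting from $\alpha_0=x$ and $b_L=1$, the forward
and backward passes are
\begin{equation}\label{eq:pass}
\begin{aligned}
H_i(c)&=\E_C[w_i(C_{i-1},c)\cdot\alpha_{i-1}(C_{i-1})],&
\alpha_i&=\varphi_i(H_i),& y(w,x)&=\alpha_L,\\
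b_i(c)&=\E_C[w_{i+1}(c,C_{i+1})\beta_{i+1}(C_{i+1})],&
\beta_i&=\varphi_i'(H_i)b_i,& \Phi_i(c',c)&=\alpha_{i-1}(c')\beta_i(c).
\end{aligned}
\end{equation}
Thus $\Phi(w,x)=(\Phi_i)$ is the gradient of $y(\cdot,x)$ in $\cH$. We write
$\D\Phi[v]$ for its derivative in the direction $v$. Given a loss $\mathcal L$, let
$\ell(x,u)=\E[\mathcal L(Y,u)-\mathcal L(Y,0)\mid X=x]$. Primes on $\ell$ are
derivatives in $u$, and we often omit the argument $x$. GD is the flow
\begin{equation}\label{eq:GD}
\dot w=-\E_X\big[\ell'(X,y(w,X))\,\Phi(w,X)\big].
\end{equation}

\paragraph*{Mean field limit and multilayer network.}
The MF limit $w(t)$ solves \eqref{eq:GD} on a fixed ensemble, starting from $w^0$. We
set $\hat y(t,x)=y(w(t),x)$ and
\[
\Phi(t,x)=\Phi(w(t),x),\qquad r=\ell'(\hat y),\qquad \kappa=\ell''(\hat y),\qquad
\rho(t)=\|r(t)\|.
\]
Let $C(1),C(2),\dots$ be i.i.d.\ with law $P=\prod_iP_i$, where $C(j)=(C_i(j))_i$. A
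tilde denotes evaluation at these sampled neurons:
$\tilde u(j',j)=u(C_{i-1}(j'),C_i(j))$. The network $\bw(t)$ of width $N$ solves
\eqref{eq:GD} on the \emph{empirical ensemble}, whose hidden layers are
$\{1,\dots,N\}$ with the uniform measure, starting from $\bw(0)=\tilde w^0$. Its
output is $\by(t,x)=y(\bw(t),x)$. This is the model of \cite{PN}.

\paragraph*{Set of assumptions.}
The following is in force throughout.

\begin{assumption}\label{as:1}
The functions $\varphi_i'$ and $\varphi_i''$ are bounded and Lipschitz, and
$\varphi_i$ is bounded for $i<L$. Each $w_i^0(C_{i-1},C_i)$ is sub-Gaussian, and each
$L^2(P_i)$ is separable. Either $\partial_2\mathcal L$ and $\partial_2^2\mathcal L$ are
bounded and uniformly Lipschitz in the second variable, or $\mathcal L$ is the squared
loss and $Y$ is bounded.
\end{assumption}

With the first alternative this is Assumption 1 of \cite{PN}, under which the MF
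limit exists uniquely for all times \cite{NP}. On a bounded time interval the squared
loss reduces to this case: by \eqref{eq:crude} below, a cutoff of the loss at large
outputs is never reached. We use no other result of \cite{NP,PN} in the proofs.

\section{Linear expansion of the fluctuation and the optimal rate}\label{sec:finite}

\subsection{Influence of one neuron per layer}

Let $\zeta=(\zeta_i)\sim P$, with expectation $\E_\zeta$. Freeze the weights at $w(t)$
and replace each $P_i$ by $(1-s)P_i+s\delta_{\zeta_i}$. Let $g^\zeta(t,x)$ and
$\gamma^\zeta(t,x)$ be the derivatives of $y$ and $\Phi$ at $s=0$. Concretely, one
applies the product and chain rules to \eqref{eq:pass}, and adds
$u(\zeta_i)-\E_C[u(C_i)]$ to the derivative of each average $\E_C[u(C_i)]$. A term
added to $H_{i+1}$ changes $y$ by its inner product with $\beta_{i+1}$, so
\begin{equation}\label{eq:g}
g^\zeta=\sum_{i=1}^{L-1}\Big(\alpha_i(\zeta_i)b_i(\zeta_i)
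-\E_C[\alpha_i(C_i)b_i(C_i)]\Big).
\end{equation}
Define $R^\zeta(t)\in\cH$ and $\psi^\zeta(t,x)$ by $R^\zeta(0)=0$ and
\begin{equation}\label{eq:R}
\dot R^\zeta=-\E_X\big[\kappa\psi^\zeta\Phi+r\,(\D\Phi[R^\zeta]+\gamma^\zeta)\big],
\qquad \psi^\zeta=\ip{\Phi}{R^\zeta}+g^\zeta .
\end{equation}
This is the second-order MF equation of \cite{PN}, driven by $(g^\zeta,\gamma^\zeta)$.
Lemma \ref{lem:R} constructs its solution and shows that $\E_\zeta\psi^\zeta=0$. Let
\[
G_N(t,x)=\frac1{\sqrt N}\sum_{k=1}^N\psi^{C(k)}(t,x),
\]
and let $\hat G$ be the centered Gaussian process with the covariance of $\psi^\zeta$.

\subsection{CLT for the output function}

\begin{thm}[Linear expansion]\label{thm:lin}
For all $p,T\ge1$ and $x\in\mathbb X$,
\[
\Lp{\sup_{t\le T}\big|\sqrt N(\by(t,x)-\hat y(t,x))-G_N(t,x)\big|}{p}
\le K_{p,T}N^{-1/2}.
\]
If Assumption \ref{as:2} below holds and $T\le N^{1/6}$, one can take $K_{p,T}=K_pT^3$.
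\end{thm}

\begin{cor}[Optimal rate]\label{cor:clt}
For every integer $m\ge1$, every $t\le T$ and every $h:\mathbb X\to[-1,1]$,
\begin{equation}\label{eq:mom}
\Big|\bE\E_X\big[h(X)\big(\sqrt N(\by(t,X)-\hat y(t,X))\big)^m\big]
-\bE\E_X\big[h(X)\hat G(t,X)^m\big]\Big|\le K_{m,T}N^{-1/2}.
\end{equation}
At every depth there is an example in which the left side is a positive constant
times $N^{-1/2}$.
\end{cor}

By uniqueness of weak limits, $\hat G$ is the process of \cite[Theorem 6]{PN}, where
the right side of \eqref{eq:mom} is $K_{m,T}N^{-1/8+o(1)}$. That paper linearizes the
weights to accuracy $N^{-1/2}$, but its driving noise remains a nonlinear function of
the sample. We expand the noise to the same accuracy. The function $\psi^\zeta$ is an
influence function in the sense of von Mises \cite{vM}. For classical MF particle
systems, see \cite{BH} for the CLT and \cite{Due} for finite-time rates.

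\section{Fluctuation along the entire training trajectory}\label{sec:long}

\subsection{Asymptotic variance}

Set $\omega\equiv1$ if $w_2^0,\dots,w_L^0$ are bounded, and
$\omega(t)=\sqrt{\log(e+t)}$ otherwise. When $\rho$ is integrable, $\hat y(t,x)$ and
$\Phi(t,x)$ converge uniformly in $x$ to limits $\bar y(x)$ and $\bar\Phi(x)$
(Appendix \ref{app:pre}).

\begin{assumption}\label{as:2}
We have $\int_0^\infty\rho\,\omega\,dt<\infty$, and
$\ell''(X,\bar y(X))\ge2\kappa_0$ a.s.\ for some constant $\kappa_0>0$.
\end{assumption}

The hypotheses of \cite[Theorem 10]{PN} imply this assumption. Let $\Theta_t$ be the
integral operator on $L^2(\cP)$, the square-integrable functions of $X$, with kernel
$\Theta_t(x,x')=\ip{\Phi(t,x)}{\Phi(t,x')}$. Let $\Theta_\infty$ be its limit, with
eigenvalues $\lambda_k$. Define
\[
\Lambda(t)=\int_t^\infty\rho\,\omega\,ds,\qquad
\cN(T)=\sum_k\frac{T\lambda_k}{1+T\lambda_k},\qquad
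\varepsilon(T)^2=\frac1T\Big(1+\omega(T)^2\cN(T)+\int_0^T\Lambda^2dt\Big).
\]
Here $\cN$ is the effective dimension used in kernel regression \cite{CDV}. The
limiting variance is $V^*(t)=\bE\|\hat G(t)\|^2=\bE\|G_N(t)\|^2$.

\begin{thm}[Variance reduction]\label{thm:var}
Under Assumption \ref{as:2}, for all $T\ge1$,
\[
V^*(T)\le\bE\sup_{t\ge T}\|G_N(t)\|^2\le K\varepsilon(T)^2 .
\]
Moreover $\cN(T)\le KT^{d/(d+2)}$, so that $\varepsilon(T)\to0$ as $T\to\infty$.
\end{thm}

\subsection{Uniform-in-time CLT}

To follow a finite network forever, we require $\bar y$ to be a global optimum.

\begin{assumption}\label{as:3}
There is $\kappa_1>0$ such that, a.s.,
$\ell(X,u)-\ell(X,\bar y(X))\ge\kappa_1\min\{|u-\bar y(X)|^2,1\}$ for all $u$.
\end{assumption}

This follows from Assumption \ref{as:2} whenever $\ell(x,\cdot)$ is quasi-convex. A
loss with bounded derivative does not control large errors in $L^2$, so we clip them:
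\[
U_N(t,x)=\sqrt N\,\cl\big(\by(t,x)-\hat y(t,x)\big),\qquad
\cl(u)=\max\{-1,\min\{u,1\}\}.
\]
The clipping only affects rescaled fluctuations larger than $\sqrt N$.

\begin{thm}[CLT on the half-line]\label{thm:main}
Let Assumptions \ref{as:2} and \ref{as:3} hold.
\begin{enumerate}
\item[(a)] For every $p\ge1$, $\ \bE\sup_{t\ge0}\|U_N(t)\|^p\le K_p$.
\item[(b)] For $1\le T\le N^{1/6}$,
\[
\Lp{\sup_{t\ge0}\|U_N(t)-G_N(t)\|}{2}+\Lp{\sup_{t\ge T}\|U_N(t)\|}{2}
\le K\Big(\frac{T^3}{\sqrt N}+\varepsilon(T)\Big).
\]
\item[(c)] There are couplings of $U_N$ and $\hat G$ with
$\bE\sup_{t\ge0}\|U_N(t)-\hat G(t)\|^2\to0$ as $N\to\infty$.
\end{enumerate}
For the squared loss, all three statements also hold without clipping.
\end{thm}

By (b), $\bE\|U_N(t)\|^2\to0$ as $N,t\to\infty$, in either order or jointly. For the
squared loss, $\bar y(X)=\E[Y|X]$, and the single condition $\int\rho\,\omega\,dt<\infty$
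gives
\[
\bE\lim_{t\to\infty}\|\by(t)-\bar y\|^2=o(1/N).
\]
Such an improvement over the Monte Carlo rate was predicted heuristically in
\cite{RV}. If $\rho(t)=O(t^{-1-\delta})$ and $0<\nu<\min\{\delta,1/(d+2)\}$, then
$\varepsilon(T)\le K_\nu T^{-\nu}$. The choice $T=N^{1/(6+2\nu)}$ then gives the rate
$N^{-\nu/(6+2\nu)}$ in (b).

\begin{rem}
Theorems \ref{thm:lin} and \ref{thm:main}(a) remain true if some layers are frozen.
One sets $\Phi_i=0$ on those layers. All weight increments in their proofs then
vanish there, and every estimate is unchanged. With fixed output weights, the
examples of \cite{WY} show that integrability of $\rho$ in (a) cannot be replaced by
$\rho=O(t^{-1+\delta})$ for any $\delta>0$.
\end{rem}

\begin{thm}[Optimal rate for all times]\label{thm:erm}
Let Assumption \ref{as:2} hold. Suppose that $X$ takes finitely many values and that
$\Theta_\infty$ is invertible. Then for all $p\ge1$ and all $x\in\mathbb X$,
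\[
\Lp{\sup_{t\ge0}|U_N(t,x)-G_N(t,x)|}{p}\le K_pN^{-1/2}.
\]
Also $|\bE\,U_N(t,x)^m-\bE\,\hat G(t,x)^m|\le K_mN^{-1/2}$ for all $t\ge0$ and all
integers $m\ge1$.
\end{thm}

\subsection{A heuristic argument and discussion}

\paragraph*{Why an integrable residual suffices.}
Take $\omega\equiv1$. The Hessian of the risk is a positive semidefinite operator
plus a term of size $\rho$, a splitting exploited in \cite{CRBV,PN,GWB,GB}. We use the
positive part to absorb the sampling error of the output, which gives
$\|\bw-\tilde w\|\lesssim\sqrt{t/N}$ up to a time $\tau\asymp\sqrt N$. This bound grows
with $t$. However, it affects the output error only through $\int t\rho^2dt$ and
$\int\sqrt t\,\|\dot w\|\,dt$. Both are finite, because $\rho=o(1/t)$ and because the
energy identity $\int_t^\infty\|\dot w\|^2\asymp\rho(t)^2$ makes $\|\dot w\|$ of size
$\rho/\sqrt t$ on average. After $\tau$ we use monotonicity of the risk, as in the
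cutoff argument of \cite{WY}, which builds on \cite{GB}. This costs
$\rho(\tau)=o(N^{-1/2})$, which is invisible at the CLT scale.

\paragraph*{Technical difficulties.}
With sub-Gaussian weights the Hessian is unbounded, and truncating the weights would
lose a factor $N^{o(1)}$. We instead apply Gronwall's lemma at each neuron separately
and combine the result with the energy estimate (Lemma \ref{lem:stab}). The dependence
between layers is handled by first-order expansions that are stable under every
operation in \eqref{eq:pass} (Lemma \ref{lem:calc}).

\appendix
\bigskip
\noindent The proofs are organized as follows.
\begin{itemize}
\item Appendix \ref{app:pre} contains deterministic estimates valid on any ensemble.
\item Appendix \ref{app:samp} constructs $R^\zeta$ and expands the sampling error.
\item Appendix \ref{app:lin} proves Theorem \ref{thm:lin} and Corollary \ref{cor:clt}.
\item Appendices \ref{app:var}, \ref{app:main} and \ref{app:erm} prove Theorems
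\ref{thm:var}, \ref{thm:main} and \ref{thm:erm}.
\end{itemize}

\section{Preliminaries}\label{app:pre}

We treat two regimes together. In the \emph{finite regime}, time ranges over a fixed
interval $[0,t_0]$, constants may depend on $t_0$, Assumption \ref{as:2} is not used,
and we put $\kappa_0=\eta_0=1$. In the \emph{infinite regime}, Assumption \ref{as:2}
holds and constants do not depend on time. There we fix $t_0\ge1$ and $\eta_0>0$ so that
\begin{equation}\label{eq:t0}
\ell''(X,u)\ge\kappa_0\ \text{ if }|u-\bar y(X)|\le2\eta_0,\qquad
\sup_x|\hat y(t,x)-\bar y(x)|\le\eta_0\ \text{ if }t\ge t_0 .
\end{equation}
In both regimes $\rho\le K$ (for the squared loss, because the risk decreases) and
$\int\rho\,\omega\le K$.

\subsection{Norms and a priori bounds}

The hidden neurons form the disjoint union of $\Omega_1,\dots,\Omega_{L-1}$, with
measure $\sum_iP_i$. The norms $\|\cdot\|_{L^q}$ refer to this space. For $v\in\cH$ and
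a hidden neuron $c\in\Omega_i$, let
\[
\nb v(c)=\|v_i(\cdot,c)\|_{L^2(P_{i-1})}+\|v_{i+1}(c,\cdot)\|_{L^2(P_{i+1})}.
\]
Then $\|v\|\le\|\nb v\|_{L^2}\le2\|v\|$. Call a function $a\ge1$ of the hidden neurons
\emph{admissible} if $\int\exp(a^2/K)\le K$, and also $a\le K$ in the case
$\omega\equiv1$. Write $\|v\|_a=\|a\nb v\|_{L^2}$. On $\Omega_0$ and $\Omega_L$ we set
$a=1$ and $\nb v=0$. For admissible $a$ and any $\lambda,\delta>0$, there is a constant
$B$ such that
\begin{equation}\label{eq:tail}
\big\|\exp(\lambda a)\,1_{a>B\omega(t)}\big\|_{L^4}\le\delta/(1+t)\qquad(t\ge0).
\end{equation}
Indeed, for large $B$ the left side is zero if $\omega\equiv1$, and is at most
$K_\lambda\exp(-B^2\omega(t)^2/K)$ otherwise.

On any ensemble $\|\beta_i\|+\|\Phi_i\|\le K\prod_{j>i}\|w_j\|$. Downward induction on
$i$ in \eqref{eq:GD} gives $\|w(t)\|\le K$ for the MF limit. The same induction shows
that every solution of \eqref{eq:GD}, on any ensemble, satisfies
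\begin{equation}\label{eq:crude}
\sup_{t\le T,\,x}|y(w(t),x)|\le K\big(1+T+\|w(0)\|\big)^{k_L},
\end{equation}
where $k_L$ depends only on $L$. For the squared loss this uses
$\|\ell'(y(w(t)))\|\le K(1+\|w(0)\|)$.

Write $w^\flat=(0,w_2,\dots,w_L)$. On the MF ensemble we take
$a=1+\nb{(w^0)^\flat}$, which is admissible by Jensen's inequality. For hidden
$c\in\Omega_i$ we have $\|\dot w_{i+1}(c,\cdot)\|\le K\rho$, hence
$\|w_{i+1}(t,c,\cdot)\|\le Ka(c)$. It follows successively that
\begin{equation}\label{eq:MF}
|b_i(c)|+|\beta_i(c)|+|\Phi_i(c',c)|\le Ka(c),\qquad
|\dot w_i(c',c)|\le K\rho\,a(c),\qquad \nb{w(t)^\flat}\le Ka .
\end{equation}

\begin{lem}\label{lem:lip}
On any ensemble, let $a$ be admissible, $\|w\|,\|w'\|\le K$ and $\nb{w^\flat}\le Ka$. Put
$v=w'-w$. Then, uniformly in $x$, we have $\|\Phi(w')\|\le K$, $\nb{\Phi(w)}\le Ka$, and
\begin{gather*}
|y(w')-y(w)|\le K\|v\|,\qquad |y(w')-y(w)-\ip{\Phi(w)}v|\le K\|v\|_a\|v\|,\\
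\|\Phi(w')-\Phi(w)\|\le K\|v\|_a,\qquad
\nb{\Phi(w')-\Phi(w)}\le K(a\nb v+a^2\|v\|_a).
\end{gather*}
The last two bounds also hold for $\D\Phi[v]$ at $w$, for arbitrary $v$.
\end{lem}

\begin{proof}
The first two claims follow from $\|\beta_i\|\le K$ and $|\beta_i(w)|\le Ka$. Let
$\delta$ denote the difference between $w'$ and $w$. Expand each product so that the
factors $w_i$ and $b_i$ are evaluated at $w$. Then $|\delta H_1|\le K\nb v$ and, for
$i\ge2$,
\[
|\delta H_i(c)|\le K\|v_i(\cdot,c)\|+K\|w_i(\cdot,c)\|\,\|\delta H_{i-1}\|.
\]
By induction $\|\delta H_i\|\le K\|v\|$ and $|\delta H_i|\le K(\nb v+a\|v\|)$. In the
backward pass, $|\delta\beta_L|\le K\|v\|$ and
\[
|\delta b_i|\le K\nb v+Ka\|\delta\beta_{i+1}\|,\qquad
|\delta\beta_i|\le K|\delta b_i|+Ka|\delta H_i| .
\]
Hence $\|\delta\beta_i\|\le K\|v\|_a$ and $|\delta\beta_i|\le K(a\nb v+a^2\|v\|_a)$. Finally,
\begin{equation}\label{eq:edge}
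|\delta\Phi_i(c',c)|\le K|\delta\beta_i(c)|+Ka(c)|\delta H_{i-1}(c')|
\le Ka(c)^2a(c')\big(\nb v(c)+\nb v(c')+\|v\|_a\big),
\end{equation}
with $\delta H_0=0$. Taking the $L^2$ norm of the first inequality in $c'$ or in $c$
gives the bounds on $\delta\Phi$. The derivative $\D\Phi[v]$ obeys the same recursive
inequalities. The bounds on $y$ follow from
$y(w')-y(w)=\int_0^1\ip{\Phi(w+sv)}v\,ds$.
\end{proof}

In particular $|\partial_t\hat y|+\|\dot\Phi\|\le K\rho$, which gives the limits
$\bar y$ and $\bar\Phi$ when $\rho$ is integrable.

\subsection{A stability estimate}

\begin{lem}\label{lem:stab}
On any ensemble with admissible $a$, let $v:[0,T]\to\cH$ satisfy $v(0)=0$,
$\|a\sup_t\nb v\|_{L^2}<\infty$ and
\[
\dot v=-\E_X[\chi\,e\,\Psi]+h+f,\qquad e(t,x)=\ip{\Psi(t,x)}{v(t)}+g(t,x).
\]
Assume that $\nb\Psi\le Ka$, that $|\chi(t,x)|\le K$, that $\chi\ge\kappa_0$ for $t>t_0$,
and that
\[
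\nb h\le\varrho(t)\,(a\nb v+a^2\|v\|_a),\qquad \int_0^T\varrho\,\omega\le K .
\]
For $u\in\cH$ put $F(t)=\int_0^t\|\nb f\|_{L^4}$ and
$\cE_u(t)=\|u\|^2+\int_0^t\|g+\ip\Psi u\|^2+F(t)^2$. Then, with $K$ independent of $T$ and
$u$,
\begin{gather}
\|v(t)\|^2+\frac{\|v(t)\|_a^2}{\omega(t)^2}+\int_0^t\|e\|^2\le K\cE_u(t),\label{eq:stab}\\
\nb{v(t)}\le K\exp(Ka)\Big(\sqrt{(1+t)\cE_u(t)}+\int_0^t\nb f\Big).\label{eq:stabpt}
\end{gather}
The second bound holds at each neuron where the equation holds and
$\sup_t\nb v<\infty$.
\end{lem}

\begin{proof}
Gronwall's lemma at a single neuron gives
\begin{equation}\label{eq:ptw}
\nb{v(t)}\le K\exp(Ka)\int_0^t\big(\|e\|+\varrho\|v\|_a+\nb f\big)ds .
\end{equation}
Let $W(t)=\sup_{s\le t}\|v(s)-u\|^2+\int_0^t\|e\|^2+\cE_u(t)$ and
$m(t)=\sup_{s\le t}\|v(s)\|_a$. Split $\|v(t)\|_a$ at the level $a=B\omega(t)$. The lower
part is at most $2B\omega(t)\|v(t)\|$. For the upper part use \eqref{eq:ptw}, H\"older's
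inequality and \eqref{eq:tail}. This yields
\[
\|v(t)\|_a\le2B\omega(t)\|v(t)\|+\frac{K\delta}{1+t}\big(\sqrt{tW(t)}+m(t)+F(t)\big).
\]
Choose $\delta$ small and take the supremum over earlier times, to get
$m\le K\omega\sqrt W$.

Next put $g_u=g+\ip\Psi u$, so that $\ip\Psi{v-u}=e-g_u$. Then
\begin{align*}
\tfrac12\partial_t\|v-u\|^2&=-\E_X[\chi e(e-g_u)]+\ip{v-u}{h+f}\\
&\le-\tfrac{\kappa_0}2\|e\|^2+K\|g_u\|^2+K1_{t\le t_0}\|v-u\|^2
+K\|v-u\|\big(\varrho\,m+\|\nb f\|_{L^4}\big).
\end{align*}
For $t\le t_0$ we used $\|e\|\le K\|v-u\|+\|g_u\|$. Integration gives
\[
W(t)\le K\cE_u(t)+K\sqrt{W(t)}\,F(t)+K\int_0^t(1_{s\le t_0}+\varrho\,\omega)W\,ds .
\]
Young's inequality and Gronwall's lemma give $W\le K\cE_u$, hence \eqref{eq:stab}.
Substituting into \eqref{eq:ptw} gives \eqref{eq:stabpt}.
\end{proof}

We also use the following consequence of Gronwall's lemma. If $Q,A,B\ge0$ and
$\dot Q\le K\rho Q+A^2+B\sqrt Q$ on $[s,\tau]$, then
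\begin{equation}\label{eq:ode}
\sup_{[s,\tau]}\sqrt Q\le K\Big(\sqrt{Q(s)}+\Big(\int_s^\tau A^2\Big)^{1/2}
+\int_s^\tau B\Big).
\end{equation}

\section{Influence functions and the sampling of neurons}\label{app:samp}

Call a function $M(\zeta,c',c)\ge0$ \emph{moderate} if $M(C(k),C_{i-1}(j'),C_i(j))$ has
finite moments of all orders for all indices $j,j',k$, whether distinct or not. It may
ignore some of its arguments. Sums, products, and $L^q$ norms in $c$ or $c'$ of moderate
functions are moderate, the last by Jensen's inequality with a fresh index. The
functions $|w_i^0|$ and $\exp(\lambda a)$ are moderate, and remain so when an argument
is replaced by the matching coordinate of $\zeta$. We let $M$ denote a generic moderate
function that does not depend on $t$ or $x$. By \eqref{eq:MF} and their recursive
definition, $g^\zeta$ and the entries of $\gamma^\zeta$ are bounded by $M$. They are
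also centered, meaning that their $\E_\zeta$-mean is zero.

\subsection{Construction of $R^\zeta$}

\begin{lem}\label{lem:R}
Equation \eqref{eq:R} has a centered solution, defined a.e.\ and also a.s.\ at all
sampled arguments. Entrywise $|R^\zeta|+|\dot R^\zeta|\le(1+t)M$, and
\[
\|R^\zeta(t)\|+\|R^\zeta(t)\|_a/\omega(t)\le\sqrt{1+t}\,M(\zeta).
\]
\end{lem}

\begin{proof}
Write \eqref{eq:R} as $\dot R=\mathcal A_tR+s_t$, where $s_t$ is centered and
$|s_t|\le M$. Lemma \ref{lem:lip} gives $\nb{\mathcal A_tv}\le K(a\nb v+a^2\|v\|_a)$, and
the entries of $\mathcal A_tv$ obey the last bound in \eqref{eq:edge}. Set
$v_0=\int_0^ts$ and $v_{n+1}=\int_0^t\mathcal Av_n$.

Following Ovsyannikov's classical method, use the scale of norms
$\|v\|_{(\lambda)}=\|\exp(\lambda a)\nb v\|_{L^2}$. For
$1\le\lambda'<\lambda\le\lambda_0$,
\[
\|\mathcal A_tv\|_{(\lambda')}\le\Big(\frac K{\lambda-\lambda'}+K_{\lambda_0}\Big)
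\|v\|_{(\lambda)} .
\]
Descending from $\lambda_0$ to $1$ in $n$ equal steps gives
\[
\sup_{t\le T}\|v_n\|_a\le\frac{T^n}{n!}\Big(\frac{Kn}{\lambda_0-1}+K_{\lambda_0}\Big)^n
\sup_{t\le T}\|v_0\|_{(\lambda_0)} .
\]
For $\lambda_0$ large in terms of $T$, the sum over $n$ is at most a moderate function
of $\zeta$. Gronwall's lemma at each neuron, applied to $\sum_{k\le n}\nb{v_k}$, then
bounds $\sum_n\nb{v_n}$ on $[0,T]$ by a moderate function. By \eqref{eq:edge} the same
holds entrywise. So $R^\zeta=\sum_nv_n$ converges absolutely and solves \eqref{eq:R}
wherever these envelopes are finite. Each $v_n$ is centered by Fubini's theorem, hence
so are $R^\zeta$, $\dot R^\zeta$ and $\psi^\zeta$. The same estimate gives uniqueness
among paths with all norms $\|\cdot\|_{(\lambda)}$ locally bounded.

Now apply Lemma \ref{lem:stab} with
\begin{equation}\label{eq:apply}
\Psi=\Phi,\quad\chi=\kappa,\quad e=\psi^\zeta,\quad g=g^\zeta,\quad
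h=-\E_X[r\,\D\Phi[R^\zeta]],\quad f=-\E_X[r\gamma^\zeta],\quad\varrho=K\rho .
\end{equation}
Here $F\le M(\zeta)$ and $\cE_0(t)\le(1+t)M(\zeta)$. This gives the norm bounds, as well
as
\[
\nb{R^\zeta}+\|\psi^\zeta(t)\|+\int_0^t\|\psi^\zeta\|\le(1+t)M.
\]
By \eqref{eq:R} and \eqref{eq:edge},
$|\dot R^\zeta_i(c',c)|\le Ka(c)\|\psi^\zeta\|+\rho\,(1+t)M$. This inequality and its
time integral give the entrywise bounds.
\end{proof}

\subsection{First-order expansions}

We write $U=\bO(\epsilon)$ if each entry of $U$ has $\mathbf L^p$ norm at most
$K_p\epsilon$ for every $p$, uniformly in $N$, $t$, $x$ and the indices. By Minkowski's
inequality such bounds may be integrated in $t$, and they pass to $L^q$ norms over
inputs or indices. By Markov's inequality, an $\bO(N^{-\delta})$ quantity exceeds a
fixed positive constant with probability at most $K_qN^{-q}$, for every $q$. We use
Burkholder's inequality \cite{Bur} in the following form: for martingale differences
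$d_k$ and $p\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_kd_k\Big\|_{\mathbf L^p}\le K_p\Big(\sum_k\|d_k\|_{\mathbf L^p}^2\Big)^{1/2}.
\end{equation}

For a centered family $u^\zeta$, let $Su^\bullet$ be $N^{-1}\sum_{k\le N}u^{C(k)}$
evaluated at the sampled neurons. Thus $G_N=\sqrt N\,S\psi^\bullet$. Fix
$1\le\sigma\le\sqrt N$. Let $U$ be a random scalar, or a random array indexed by the
neurons or edges of one empirical layer. We write $U\simeq(u,u^\zeta)$ if $u$ has a
moderate envelope independent of $\zeta$, if $u^\zeta$ is centered with
$|u^\zeta|\le\sigma M$, and if
\[
U=\tilde u+Su^\bullet+\bO(\sigma^2/N).
\]

\begin{lem}\label{lem:calc}
Let $U\simeq(u,u^\zeta)$ and $Z\simeq(z,z^\zeta)$.
\begin{enumerate}
\item[(i)] $Su^\bullet$ and $U-\tilde u$ are $\bO(\sigma/\sqrt N)$.
\item[(ii)] $UZ\simeq(uz,\,u^\zeta z+uz^\zeta)$. If $\phi'$ is bounded and Lipschitz, then
$\phi(U)\simeq(\phi(u),\phi'(u)u^\zeta)$.
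\item[(iii)] With $\bar u(c)=\E_C[u(C_{i-1},c)]$,
\[
\frac1N\sum_{j'}U(j',\cdot)\simeq\Big(\bar u,\ \E_C[u^\zeta(C_{i-1},\cdot)]
+u(\zeta_{i-1},\cdot)-\bar u\Big).
\]
The same holds for averages over the other index.
\item[(iv)] If $v^\zeta$ are centered weights with $|v^\zeta|\le\sigma M$, and
$V=\tilde w(t)+Sv^\bullet$, then
\[
y(V)\simeq\big(\hat y,\ \ip\Phi{v^\zeta}+g^\zeta\big),\qquad
\Phi(V)\simeq\big(\Phi,\ \D\Phi[v^\zeta]+\gamma^\zeta\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) In $Su^\bullet(j',j)$, the terms $k\in\{j,j'\}$ contribute $\bO(\sigma/N)$. The
others are independent and centered given $C(j)$ and $C(j')$, so \eqref{eq:burk}
applies. Also $\sigma^2/N\le\sigma/\sqrt N$.

(ii) This follows from (i), H\"older's inequality and Taylor's formula.

(iii) Fix $j$. The average of $\tilde u(j',j)$ over $j'$ equals $\bar u(C_i(j))$ plus $S$
applied to $u(\zeta_{i-1},\cdot)-\bar u$, exactly. The average of $Su^\bullet(j',j)$
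differs from $S$ applied to $\E_C[u^\zeta(C_{i-1},\cdot)]$ by
$N^{-2}\sum_{j',k}d_{j'k}$, where
\[
d_{j'k}=u^{C(k)}(C_{i-1}(j'),C_i(j))-\E_C\big[u^{C(k)}(C_{i-1},C_i(j))\big]=\bO(\sigma).
\]
At most $3N$ terms have a coincidence among $j,j',k$. Each other term has mean zero
when integrated over $C(j')$ alone, and also over $C(k)$ alone. Given $C(j)$, the sum of
these terms over $j'<k$ is thus a martingale in $k$ whose increments are martingale
sums in $j'$. Two applications of \eqref{eq:burk} bound it by $\bO(N\sigma)$. The sum
over $k<j'$ is treated in the same way. The total error is $\bO(\sigma/N)$.

(iv) Start from $V\simeq(w,v^\zeta)$ and apply (ii) and (iii) along \eqref{eq:pass}. The
resulting recursion is linear. Its part driven by $v^\zeta$ is the derivative in the
weights, and its part driven by the extra terms in (iii) is the definition of
$(g^\zeta,\gamma^\zeta)$.
\end{proof}

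\section{Linear expansion: Proof of Theorem \ref{thm:lin} and Corollary
\ref{cor:clt}}\label{app:lin}

\subsection{Comparison with an approximate trajectory}

Fix a large $q$. Constants may now depend on $q$, which will be chosen in terms of $p$
and $L$. On the empirical ensemble we use $\ba=\tilde a+\nb{\bw(0)^\flat}$. Let $\cG$ be
the event that $\ba$ is admissible, that $\|\bw(0)\|\le K$, and that
\[
\sup_{t,x}|y(\tilde w(t),x)-\hat y(t,x)|\le\eta_0/4 .
\]
For suitable constants, $\cG$ fails with probability at most $KN^{-q}$.

To see this, note that by Jensen's inequality $\int\exp(\delta\ba^2)$ is at most a
constant times a sum of empirical averages of $\exp(9\delta a^2)$ and
$\exp(9\delta|w_i^0|^2)$. For small $\delta$ these functions have $2q$ moments, as does
$|w_i^0|^2$. Applying \eqref{eq:burk} to one index at a time, each average is within
$KN^{-1/2}$ of its mean in $\mathbf L^{2q}$. This handles the first two conditions. When
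they hold, \eqref{eq:MF} gives
\[
\|\tilde w(t)\|\le K,\qquad \nb{\tilde w(t)^\flat}\le K\ba,\qquad
\|\dot{\tilde w}\|\le K\rho .
\]
Then $y(\tilde w(t),x)$ and $\hat y(t,x)$ are $K$-Lipschitz functions of
$(\int_0^t\rho,\,x)$, which ranges over a bounded subset of $\mathbb R^{d+1}$. So the
third condition need only be checked, with $\eta_0/8$, on a finite net independent of
$N$. At each point of the net the difference is $\bO(N^{-1/2})$, by Lemma
\ref{lem:calc}.

\begin{lem}\label{lem:comp}
There is a constant $\eta\in(0,1)$ for which the following holds on $\cG$. Let $V$ be an
absolutely continuous path of empirical weights on $[0,T]$ with $V(0)=\bw(0)$, and let
$z(t,x)$ be a function. Put
\[
f=\dot V+\E_X[\ell'(z)\Phi(V)],\qquad
\cE(t)=\int_0^t\|y(V)-z\|^2+\Big(\int_0^t\|\nb f\|_{L^4}\Big)^2 .
\]
Suppose that $|V-\tilde w|\le\eta$ entrywise, that $|z-y(V)|\le\eta_0/4$, and that
\[
\int_0^T\omega\|z-\hat y\|\le1,\qquad (1+T)\,\omega(T)^2\cE(T)\le\eta .
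\]
Then on $[0,T]$ we have $|\by-\hat y|\le\eta_0$ and
$\|\bw-V\|^2+\|\bw-V\|_{\ba}^2/\omega^2\le K\cE$.
\end{lem}

\begin{proof}
Put $v=\bw-V$ and $e=\by-z$. Write $\ell'(\by)-\ell'(z)=\chi e$, where $\chi$ is the
average of $\ell''$ between $z$ and $\by$. Then
\[
\dot v=-\E_X[\chi e\,\Phi(V)]-\E_X\big[\ell'(\by)(\Phi(\bw)-\Phi(V))\big]-f .
\]
Let $W(t)=\sup_{s\le t}(\|v\|^2+\|v\|_{\ba}^2/\omega^2)+\int_0^t\|e\|^2$. This function is
continuous and vanishes at $0$. Consider the largest interval $[0,T']\subset[0,T]$ on
which $(1+T)\omega(T)^2W\le\sqrt\eta$.

On this interval Lemma \ref{lem:lip} applies with base point $V$. For small $\eta$, both
$\by$ and $z$ are within $\eta_0$ of $\hat y$, so $\chi\ge\kappa_0$ after $t_0$ by
\eqref{eq:t0}. The middle term of $\dot v$ satisfies the hypothesis on $h$ in Lemma
\ref{lem:stab}, with $\varrho=K(\rho+\|z-\hat y\|+\|e\|)$. Here
$\int_0^{T'}\varrho\,\omega\le K$, since
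$\int_0^{T'}\omega\|e\|\le\omega(T)\sqrt{TW(T')}\le1$. Finally $e=\ip{\Phi(V)}v+g$ with
$|g|\le|y(V)-z|+K\|v\|_{\ba}\|v\|$, so
\[
\int_0^t\|g\|^2\le2\cE(t)+KT\omega(T)^2W(t)^2\le2\cE(t)+K\sqrt\eta\,W(t).
\]
Lemma \ref{lem:stab} with $u=0$ gives $W\le K\cE+K\sqrt\eta\,W$, where $K$ does not depend
on $\eta$. For small $\eta$ we get $W\le K\cE$, and hence
$(1+T)\omega(T)^2W(T')\le K\eta<\sqrt\eta$. Therefore $T'=T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}

Let $T=t_0$ in the finite regime and $1\le T\le N^{1/6}$ in the infinite one. Bounded
values of $N$ are covered by \eqref{eq:crude} and Lemma \ref{lem:R}, so let $N$ be
large. Take
\[
V(t)=\tilde w(t)+SR^\bullet(t),\qquad z=y(V),\qquad\sigma=1+t .
\]

\paragraph*{Step 1: consistency.}
Lemmas \ref{lem:R} and \ref{lem:calc} give $z\simeq(\hat y,\psi^\zeta)$ and
\[
\ell'(z)\Phi(V)\simeq\big(r\Phi,\ \kappa\psi^\zeta\Phi+r(\D\Phi[R^\zeta]+\gamma^\zeta)\big).
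\]
Integrate over $X$ and compare with \eqref{eq:GD} and \eqref{eq:R}. In the notation of
Lemma \ref{lem:comp}, we obtain $f=\bO(\sigma^2/N)$ and
$\cE(t)^{1/2}=\bO(\sigma^3/N)$.

\paragraph*{Step 2: the supremum in time.}
Since $\dot V\simeq(\dot w,\dot R^\zeta)$, Lemma \ref{lem:calc} also gives
$\dot z=\ip{\Phi(V)}{\dot V}\simeq(\partial_t\hat y,\pi^\zeta)$ for some centered
$\pi^\zeta$ with $|\pi^\zeta|\le\sigma M$. Fix $(t,x)$ and let
$u^\zeta=\psi^\zeta(t,x)-\psi^\zeta(0,x)-\int_0^t\pi^\zeta$. The expansions of $z$ and
$\dot z$ show that $\bE|Su^\bullet|^2\le K_tN^{-2}$ for all large $N$. But
$\bE|Su^\bullet|^2=\E_\zeta|u^\zeta|^2/N$, so $u^\zeta=0$ a.s. By continuity in $t$,
$\dot\psi^\zeta=\pi^\zeta$. Integrating the expansion of $\dot z$ now gives
\begin{equation}\label{eq:sup}
\sup_{t\le T}|z-\hat y-S\psi^\bullet|=\bO(T^3/N),\qquad
\sup_{t\le T}|G_N|=\bO(T^2),\qquad |\dot\psi^\zeta|\le(1+t)M .
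\end{equation}

\paragraph*{Step 3: stability.}
On each of the at most $LN^2$ edges,
$\sup_{t\le T}|V-\tilde w|\le\int_0^T|S\dot R^\bullet|=\bO(T^2/\sqrt N)$. Also
\[
\int_0^T\omega\|z-\hat y\|=\bO\big(\omega(T)T^2/\sqrt N\big),\qquad
(1+T)\omega(T)^2\cE(T)=\bO\big(\omega(T)^2T^7/N^2\big).
\]
All three quantities are $\bO(N^{-1/7})$. So the hypotheses of Lemma \ref{lem:comp} hold
on an event $\cG'\subset\cG$ whose complement has probability at most $KN^{-q}$. On
$\cG'$, for $t\le T$ and all $x$,
\begin{equation}\label{eq:second}
\|\bw-V\|+|\by-z|\le K\cE(t)^{1/2},\qquad
\|\Phi(\bw)-\Phi(V)\|\le K\omega(t)\cE(t)^{1/2}.
\end{equation}
With \eqref{eq:sup}, this proves the bound on $\cG'$. On the complement use
\eqref{eq:crude}, \eqref{eq:sup} and H\"older's inequality, with $q$ large in terms of
$p$ and $k_L$. \qed

\subsection{Proof of Corollary \ref{cor:clt}}

For $t\le T$, Theorem \ref{thm:lin} and \eqref{eq:sup} show that the $m$-th moments of
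$\sqrt N(\by-\hat y)$ and $G_N$ differ by at most $K_{m,T}N^{-1/2}$, uniformly in $x$. The
$k$-th cumulant of $G_N(t,x)$ is $N^{1-k/2}$ times that of $\psi^\zeta(t,x)$. Thus the
first two cumulants agree with those of $\hat G(t,x)$, and the others are at most
$K_{k,T}N^{-1/2}$ in absolute value. Moments are polynomials in cumulants, so
\eqref{eq:mom} follows.

For optimality, take $\tanh$ hidden activations, $\varphi_L(u)=u$, $d=1$ and $X=1$. Let
$w_i^0\equiv1$ for $i<L$, and let $w_L^0$ be bounded with nonzero third cumulant. Then
$\by(0,1)$ is a nonzero constant times an average of $N$ independent copies of $w_L^0$.
For $t=0$, $m=3$ and $h=1$, the left side of \eqref{eq:mom} is a positive constant times
$N^{-1/2}$. \qed

\section{Variance reduction: Proof of Theorem \ref{thm:var}}\label{app:var}

From now on we are in the infinite regime. Put $\mu(t)=\omega\|\dot w\|+\rho/(1+t)$.

\begin{lem}\label{lem:decay}
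We have $\|\dot\Phi(t,x)\|\le K\mu(t)$ and $|\dot g^\zeta|\le\rho\,M(\zeta)$. For
$t\ge s\ge t_0$, $\|\hat y(t)-\bar y\|+\rho(t)\le K\rho(s)$. For $s\ge2t_0$,
\[
s\,\omega(s)\rho(s)+\Big(\int_s^\infty t\,\omega^2\rho^2dt\Big)^{1/2}
+\int_s^\infty\sqrt t\,\mu\,dt\le K\Lambda(s/2).
\]
\end{lem}

\begin{proof}
Lemma \ref{lem:lip} gives $\|\dot\Phi\|\le K\|\dot w\|_a$. Since
$\nb{\dot w}\le K\rho a$, splitting at $a=B\omega(t)$ and using \eqref{eq:tail} gives
$\|\dot w\|_a\le K\mu$. The proof of Lemma \ref{lem:lip} also gives
$|\dot\alpha_i|+|\dot b_i|\le K\rho a$, which bounds $\dot g^\zeta$ through \eqref{eq:g}.

Since $\rho$ is integrable and tends to $\|\ell'(\bar y)\|$, we have $\ell'(\bar y)=0$
a.s. By \eqref{eq:t0}, for $t\ge t_0$,
\begin{equation}\label{eq:gap}
\Delta(t):=\E_X[\ell(\hat y(t))-\ell(\bar y)]=\int_t^\infty\|\dot w\|^2
\asymp\|\hat y(t)-\bar y\|^2\asymp\rho(t)^2 .
\end{equation}
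As $\Delta$ is nonincreasing, the second claim follows. Hence
$t\omega(t)\rho(t)\le K\int_{t/2}^t\rho\,\omega$ for $t\ge2t_0$, which bounds the first
two terms of the last claim. By Cauchy--Schwarz and \eqref{eq:gap},
\[
\int_t^{2t}\sqrt u\,\omega\|\dot w\|\,du\le Kt\omega(t)\sqrt{\Delta(t)}
\le K\int_{t/2}^t\rho\,\omega .
\]
Summing over $t=2^ks$, $k\ge0$, bounds the third term.
\end{proof}

\paragraph*{Step 1: the fluctuation is almost decreasing.}
Let $R_N=N^{-1/2}\sum_kR^{C(k)}$, an element of the MF space $\cH$, and define $g_N$ and
$\gamma_N$ likewise. Together with $G_N$ they solve \eqref{eq:R}. Put
\[
Q=\tfrac12\E_X[\kappa G_N^2],\qquad \Pi=\E_X[\kappa G_N\Phi],\qquad
\Gamma=\E_X[r(\D\Phi[R_N]+\gamma_N)].
\]
For $t\ge t_0$ we have $Q\asymp\|G_N\|^2$ and $|\dot\kappa|\le K\rho$. Moreover
$\dot R_N=-\Pi-\Gamma$ and
$\dot G_N=\ip\Phi{\dot R_N}+\ip{\dot\Phi}{R_N}+\dot g_N$. Since
$\ip\Pi{-\Pi-\Gamma}\le\|\Gamma\|^2$,
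\[
\dot Q\le K\rho Q+\|\Gamma\|^2+K\big(\mu\|R_N\|+\|\dot g_N\|\big)\sqrt Q .
\]
Each of $\Gamma$, $R_N$ and $\dot g_N$ is a normalized sum of i.i.d.\ centered vectors in
a Hilbert space, so it has the second moment of a single term. By Lemmas \ref{lem:lip},
\ref{lem:R} and \ref{lem:decay}, these second moments are at most $Kt\omega^2\rho^2$,
$Kt$ and $K\rho^2$. Then \eqref{eq:ode}, Minkowski's inequality and Lemma
\ref{lem:decay} give
\begin{equation}\label{eq:mono}
\bE\sup_{t\ge s}\|G_N(t)\|^2\le K\big(V^*(s)+\Lambda(s/2)^2\big)\qquad(s\ge2t_0).
\end{equation}

\paragraph*{Step 2: the time average.}
Define $J:\cH\to L^2(\cP)$ by $Ju=\ip{\bar\Phi}u$, so that $\Theta_\infty=JJ^*$. Let
$(\theta_k)$ be an orthonormal eigenbasis, zero eigenvalues included, and let
$\bar g^\zeta=\lim_tg^\zeta(t)$. For $u=-J^*(\Theta_\infty+1/T)^{-1}\bar g^\zeta$,
\[
\|u\|^2+T\|\bar g^\zeta+Ju\|^2=\sum_k\frac{T\ip{\bar g^\zeta}{\theta_k}^2}{1+T\lambda_k}.
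\]
By Lemma \ref{lem:decay},
\[
\|g^\zeta(t)+\ip{\Phi(t)}u\|\le\|\bar g^\zeta+Ju\|+\Lambda(t)M(\zeta)
+K\|u\|\int_t^\infty\mu .
\]
By Minkowski's inequality, the $L^2(dt)$ norm of $\int_t^\infty\mu$ is at most
$\int_0^\infty\sqrt s\,\mu\,ds\le K$. Apply Lemma \ref{lem:stab} as in \eqref{eq:apply},
now with this $u$, and average over $\zeta$:
\begin{equation}\label{eq:avg}
\int_0^TV^*dt\le K\Big(1+\int_0^T\Lambda^2dt
+\sum_k\frac{T\,\E_\zeta\ip{\bar g^\zeta}{\theta_k}^2}{1+T\lambda_k}\Big).
\end{equation}

\paragraph*{Step 3: the noise is dominated by the kernel.}
This step quantifies the observation of \cite{PN} that the sampling noise is orthogonal
to $\ker\Theta_\infty$. By \eqref{eq:pass},
\[
\alpha_i(c)b_i(c)=\E_C[w_{i+1}(c,C_{i+1})\Phi_{i+1}(c,C_{i+1})].
\]
Hence \eqref{eq:g}, \eqref{eq:MF} and Cauchy--Schwarz give
$\E_\zeta\ip{\bar g^\zeta}{\theta_k}^2\le K\int a^2\nb{J^*\theta_k}^2$. The region
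$a\le B\omega(T)$ contributes at most $K\omega(T)^2\lambda_k$ to this integral. On the
remaining region, Parseval's identity gives
$\sum_k\nb{J^*\theta_k}^2\le2\E_X\nb{\bar\Phi(X)}^2\le Ka^2$. By \eqref{eq:tail}, the sum
in \eqref{eq:avg} is therefore at most
\[
K\omega(T)^2\cN(T)+KT\int_{a>B\omega(T)}a^4\le K\omega(T)^2\cN(T)+K .
\]
So some $s\in[T/2,T]$ has $V^*(s)\le K\varepsilon(T)^2$. Since $\Lambda$ is nonincreasing,
$\Lambda(T/4)\le2\varepsilon(T)$. Now \eqref{eq:mono} proves the variance bound for
$T\ge4t_0$. For smaller $T$ it follows from that case and \eqref{eq:sup}, because
$\varepsilon(T)^2\ge1/T$.

\paragraph*{Step 4: the effective dimension.}
The map $x\mapsto\Phi(t,x)\in\cH$ is $K$-Lipschitz. Indeed, the recursions in Lemma
\ref{lem:lip} apply to a change of input, starting from
$|\delta H_1|\le|w_1||x-x'|$ and $\delta\alpha_0=x-x'$, and $\|a\,w_1(t)\|\le K$. So
$\bar\Phi$ is $K$-Lipschitz too. Partition $\mathbb X$ into at most $n$ cells of diameter
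at most $Kn^{-1/d}$, and freeze $\bar\Phi$ on each cell. This approximates $J$ by an
operator of rank at most $n$, with squared Hilbert--Schmidt error at most $Kn^{-2/d}$. So
all but the $n$ largest $\lambda_k$ sum to at most $Kn^{-2/d}$, and
$\cN(T)\le n+KTn^{-2/d}$. Take $n=\lceil T^{d/(d+2)}\rceil$. Since $\Lambda(t)\to0$, we
conclude that $\varepsilon(T)\to0$. \qed

\section{CLT on the half-line: Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix and the next, $e=\by-\hat y$ and $\br=\ell'(\by)$. The main point is an
analogue of \eqref{eq:mono} for the network itself.

\begin{prop}\label{prop:tail}
Under Assumptions \ref{as:2} and \ref{as:3}, for $p\ge2$ and $2t_0\le s\le N^{1/6}$,
\[
\Lp{\sup_{t\ge s}\|U_N(t)\|}{p}\le
K_p\Big(\sqrt N\,\big\|\,\|e(s)\|\,\big\|_{\mathbf L^p}+\Lambda(s/2)+N^{-1/2}\Big).
\]
For the squared loss this also holds without clipping.
\end{prop}

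\begin{proof}
We always have $\sup_t\|U_N\|\le\sqrt N$. For the squared loss without clipping,
monotonicity of the risk gives $\sup_t\|e\|\le K+\|\by(0)\|=\bO(1)$. So we may take $N$
large and discard events of probability $KN^{-q}$, with $q$ large.

\emph{Step 1: the weights up to time about $\sqrt N$.} Recall that $\tilde\Phi$ is the MF
gradient evaluated at the sampled neurons, so $\dot{\tilde w}=-\E_X[r\tilde\Phi]$. Let
$\tilde\Theta_t$ have kernel $\ip{\tilde\Phi(t,x)}{\tilde\Phi(t,x')}$, and set
\[
\xi(t)=1+\sqrt N\big(\E_X\|\Phi(\tilde w)-\tilde\Phi\|^2\big)^{1/2}
+\sqrt N\,\|\tilde\Theta_t-\Theta_t\|_{\rm HS}.
\]
Lemma \ref{lem:calc}, with $v^\zeta=0$ and $\sigma=1$, gives $\xi(t)=\bO(1)$. Since
$\partial_t\hat y=-\Theta_tr$ and $\|\dot w\|^2=\ip r{\Theta_tr}$,
\begin{equation}\label{eq:xi}
\big\|\ip{\tilde\Phi}{\dot{\tilde w}}-\partial_t\hat y\big\|\le\frac{\rho\,\xi}{\sqrt N},
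\qquad\|\dot{\tilde w}\|^2\le\|\dot w\|^2+\frac{\rho^2\xi}{\sqrt N}.
\end{equation}
Consequently $\|\partial_t(y(\tilde w)-\hat y)\|\le K\rho\,\xi^2/\sqrt N$.

We use Lemma \ref{lem:comp} with $V=\tilde w$ and $z=\hat y$. Here
$f=\E_X[r(\Phi(\tilde w)-\tilde\Phi)]=\bO(\rho/\sqrt N)$. As $\rho$ is integrable,
\[
\Xi:=1+\sqrt N\sup_{t\ge0}\|y(\tilde w)-\hat y\|+\sqrt N\int_0^\infty\|\nb f\|_{L^4}=\bO(1),
\qquad\cE(t)\le(1+t)\,\Xi^2/N .
\]
Work on $\cG\cap\{\Xi\le N^{1/4}\}$, and define $\tau$ by
$(1+\tau)\omega(\tau)\Xi=\sqrt{\eta N}$. Then $s\le\tau\le\sqrt N$, and Lemma
\ref{lem:comp} applies on $[0,\tau]$. For $t\in[s,\tau]$ it gives $|e|\le\eta_0$ and,
with Lemma \ref{lem:lip},
\[
D(t):=\big(\E_X\|\Phi(\bw)-\tilde\Phi\|^2\big)^{1/2}\le K\,\Xi\,\xi\,\omega\sqrt{t/N}.
\]

\emph{Step 2: the output on $[s,\tau]$.} Consider the Bregman divergence
$Q=\E_X[\ell(\by)-\ell(\hat y)-re]$. By \eqref{eq:t0}, $Q\asymp\|e\|^2$ on $[s,\tau]$.
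Differentiation gives
\[
\dot Q=\E_X[(\br-r)\dot e]+\E_X[(\br-r-\kappa e)\,\partial_t\hat y],
\]
and the last term is at most $K\rho Q$. With $\Pi=\E_X[(\br-r)\Phi(\bw)]$,
\begin{align*}
\dot e&=\ip{\Phi(\bw)}{\dot\bw-\dot{\tilde w}}+\ip{\Phi(\bw)-\tilde\Phi}{\dot{\tilde w}}
+\big(\ip{\tilde\Phi}{\dot{\tilde w}}-\partial_t\hat y\big),\\
\dot\bw-\dot{\tilde w}&=-\Pi-\E_X[r(\Phi(\bw)-\tilde\Phi)].
\end{align*}
The first term of $\dot e$ contributes at most $-\|\Pi\|^2+\|\Pi\|\rho D\le\rho^2D^2$ to
$\dot Q$. Therefore
\[
\dot Q\le K\rho Q+\rho^2D^2+K\big(D\|\dot{\tilde w}\|+\rho\,\xi/\sqrt N\big)\sqrt Q .
\]
By \eqref{eq:xi} and $t\le\sqrt N$,
\[
\sqrt N\,D\|\dot{\tilde w}\|\le K\,\Xi\,\xi\,\omega\sqrt t\,
\big(\|\dot w\|+\rho\,\xi^{1/2}N^{-1/4}\big)\le K\,\Xi\,\xi^2(\sqrt t\,\mu+\omega\rho).
\]
Now \eqref{eq:ode} yields
\[
\sqrt N\sup_{[s,\tau]}\|e\|\le K\sqrt N\|e(s)\|
+K\,\Xi\Big[\Big(\int_s^\infty t\omega^2\rho^2\xi^2\Big)^{1/2}
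+\int_s^\infty(\sqrt t\,\mu+\omega\rho)\xi^2\Big].
\]
The last term is $\bO(\Lambda(s/2))$, by Lemma \ref{lem:decay} and the inequalities of
Minkowski and H\"older.

\emph{Step 3: the output after $\tau$.} The risk of the network is nonincreasing, and
$\ell'(\bar y)=0$. By Assumption \ref{as:3}, for $t\ge\tau$,
\[
\kappa_1\|\cl(\by(t)-\bar y)\|^2\le\E_X[\ell(\by(\tau))-\ell(\bar y)]
\le K\|\by(\tau)-\bar y\|^2 .
\]
For the squared loss this holds without $\cl$. Using $|\cl(u+v)|\le|\cl(u)|+|v|$ and
Lemma \ref{lem:decay}, we get
$\sup_{t\ge\tau}\|U_N\|\le K\sqrt N(\|e(\tau)\|+\rho(\tau))$. Step 2 bounds the first
term. For the second, the definition of $\tau$ gives
\[
\sqrt N\rho(\tau)\le K\,\Xi\,\tau\omega(\tau)\rho(\tau)\le K\,\Xi\,\Lambda(s/2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) For large $N$, use Theorem \ref{thm:lin} and \eqref{eq:sup} on $[0,2t_0]$, and
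Proposition \ref{prop:tail} with $s=2t_0$. Bounded $N$ is covered by the first lines of
the preceding proof.

(b) For $T\le2t_0$ the claim follows from (a), \eqref{eq:sup} and Theorem
\ref{thm:var}, since $\varepsilon(T)$ is then bounded below. Let $T\ge2t_0$. By Theorem
\ref{thm:lin} and \eqref{eq:sup}, $\sup_{t\le T}|e|=\bO(N^{-1/6})$. Since
$|e-\cl(e)|\le|e|^6$, clipping changes $\sqrt Ne$ on $[0,T]$ by $\bO(N^{-1/2})$. Thus
\[
\sup_{t\le T}\|U_N-G_N\|=\bO(T^3/\sqrt N).
\]
On $[T,\infty)$, bound $G_N$ by Theorem \ref{thm:var}, and $U_N$ by Proposition
\ref{prop:tail} with $p=2$ and $s=T$. There $\Lambda(T/2)\le2\varepsilon(T)$, and the
$\mathbf L^2$ norm of $\sqrt N\|e(T)\|$ is at most $V^*(T)^{1/2}+KT^3/\sqrt N$.

(c) Fix $T$. By \eqref{eq:sup}, $\psi^\zeta$ is a centered square-integrable element of
the separable Hilbert space $H^1([0,T];L^2(\cP))$. The CLT for i.i.d.\ Hilbert-valued
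variables shows that $G_N\to\hat G$ in law in this space. The second moments are equal,
so the convergence holds in the $2$-Wasserstein distance. By continuous embedding, the
same is true in $C([0,T];L^2(\cP))$, for every $T$.

In particular $\hat G$ has continuous paths. Passing to the limit in Theorem
\ref{thm:var} on $[T,T']$ and letting $T'\to\infty$ gives
$\bE\sup_{t\ge T}\|\hat G\|^2\le K\varepsilon(T)^2$. Couple $G_N$ and $\hat G$ optimally
on $[0,T]$. Extend this to a coupling of $(U_N,G_N)$ and $\hat G$ on $[0,\infty)$ using
conditional laws. By (b) and the two tail bounds,
\[
\limsup_{N\to\infty}\bE\sup_{t\ge0}\|U_N-\hat G\|^2\le K\varepsilon(T)^2 .
\]
Letting $T=T_N\to\infty$ slowly enough proves (c).
\end{proof}

\section{Optimal rate for all times: Proof of Theorem \ref{thm:erm}}\label{app:erm}

Enlarge $t_0$ so that $\Theta_t\succeq3\lambda>0$ for $t\ge t_0$. There
$\dot\Delta=-\ip r{\Theta_tr}\le-\Delta/K$, by \eqref{eq:gap}. Similarly, solutions of
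$\dot u=-\Theta_t(\kappa u)$ satisfy
$\partial_t\E_X[\kappa u^2]\le(K\rho-1/K)\E_X[\kappa u^2]$. So there is $\nu>0$ such that
$\rho(t)\le K\exp(-2\nu t)$, and such that the propagator of this linear equation from
$s$ to $t$ has norm at most $K\exp(-\nu(t-s))$ on $L^2(\cP)$. Through its kernel,
$\Theta_tu$ is defined at every $x\in\mathbb X$.

\paragraph*{Step 1: up to time $T=N^{1/6}$.}
Let $N$ be large and $\sigma=1+t$. In Steps 1 and 2, all bounds are asserted on the
event $\cG'$ of Appendix \ref{app:lin}, from which we remove further events of
probability at most $KN^{-q}$. Let $\bT_t$ have kernel
$\ip{\Phi(\bw(t),x)}{\Phi(\bw(t),x')}$. By \eqref{eq:second} and Lemma \ref{lem:calc},
there is a centered kernel with $|\Theta_t^\zeta|\le\sigma M$ such that, for $t\le T$,
\[
\bT_t-\Theta_t=S\Theta_t^\bullet+\bO(\sigma^4/N)=\bO(\sigma/\sqrt N),\qquad
e=\bO(\sigma/\sqrt N).
\]
The output error satisfies $\dot e=-\bT_t\br+\Theta_tr$. Hence
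\begin{equation}\label{eq:e}
\dot e=-\Theta_t(\kappa e)-(\bT_t-\Theta_t)r+n,\qquad
|n(t,x)|\le K\big(\|(\bT_t-\Theta_t)(x,\cdot)\|+\|e\|\big)\|e\| .
\end{equation}
The integral $\int_0^T(\|\bT_t-\Theta_t\|_{\rm HS}+\|e\|)\,dt$ is $\bO(N^{-1/6})$, so we
may assume that it is at most $1$. Duhamel's formula and Gronwall's lemma then give
\[
\sup_{t\le T}\exp(\nu t)\|e(t)\|\le K\|e(0)\|
+K\int_0^T\exp(\nu t)\rho\,\|\bT_t-\Theta_t\|_{\rm HS}\,dt=\bO(N^{-1/2}).
\]
Let $u^\zeta$ solve $\dot u^\zeta=-\Theta_t(\kappa u^\zeta)-\Theta_t^\zeta r$ on
$\mathbb X$, with $u^\zeta(0)=g^\zeta(0)$. It is centered, and Duhamel's formula gives
$\|u^\zeta(t)\|+|\dot u^\zeta(t,x)|\le\exp(-\nu t)M$. By \eqref{eq:e}, the difference
$e_1=e-Su^\bullet$ satisfies
\[
\dot e_1=-\Theta_t(\kappa e_1)+\bO(\sigma^4\exp(-\nu t)/N),\qquad e_1(0)=\bO(1/N).
\]
So $\|e_1(t)\|=\bO(\sigma^5\exp(-\nu t)/N)$. The equation gives the same bound for
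$\dot e_1(t,x)$ at every $x$, and therefore $\sup_{t\le T}|e_1(t,x)|=\bO(1/N)$.

Comparing with Theorem \ref{thm:lin} at a fixed $(t,x)$, we find
$\bE|Su^\bullet-S\psi^\bullet|^2\le K_tN^{-2}$, the discarded events being negligible for
large $q$. As in Step 2 of Appendix \ref{app:lin}, this forces $u^\zeta=\psi^\zeta$. In
particular $|\psi^\zeta|\le M$ and $|\dot\psi^\zeta|\le\exp(-\nu t)M$.

\paragraph*{Step 2: after time $T$.}
We use the trapping argument familiar from kernel analyses of GD \cite{DZPS}. We may
assume that $\|e(T)\|\le\exp(-\nu T)$ and $\bT_T\succeq2\lambda$. Admissibility gives
$\ba\le K\sqrt{\log N}$, and Lemma \ref{lem:comp} gives $\|\bw(T)-V(T)\|^2\le K/T$.

As long as $\|\bw(t)-\bw(T)\|\le1/N$, Lemma \ref{lem:lip} with base point $V(T)$ gives
$\|\Phi(\bw(t))-\Phi(\bw(T))\|\le K\sqrt{(\log N)/T}$. For large $N$ it follows that
$\bT_t\succeq\lambda$. Also $|\by(t)-\bar y|\le2\eta_0$. The risk gap of the network is
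then comparable to $\|\br\|^2$, and its derivative is at most $-\lambda\|\br\|^2$. So
$\|\br\|$ decays exponentially, and
\[
\|\bw(t)-\bw(T)\|\le K\|\br(T)\|\le K\exp(-\nu T)<1/N .
\]
Thus the network never leaves this ball. After time $T$, each of $\by(\cdot,x)$,
$\hat y(\cdot,x)$ and $S\psi^\bullet(\cdot,x)$ varies by $\bO(1/N)$. We conclude that
$\sup_{t\ge0}|e-S\psi^\bullet|=\bO(1/N)$.

\paragraph*{Step 3: conclusion.}
The bounds on $\psi^\zeta$ and $\dot\psi^\zeta$ give $\sup_{t\ge0}|G_N(t,x)|=\bO(1)$ on
the whole probability space. On the good event, clipping changes $e$ by at most
$\sup_te^2=\bO(1/N)$. On its complement, use $|U_N|\le\sqrt N$ and take $q$ large. This
proves the first claim. The second follows from the cumulant argument for Corollary
\ref{cor:clt}, since the moments of $\psi^\zeta(t,x)$ are now bounded uniformly in time.
\qed

\end{document}
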